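# The Price of Monotone Conformal Survival Bands for Risk Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal survival bands flag low-risk patients with false discovery rate (FDR) control at each time horizon. Unlike survival curves, they need not decrease in time, so a patient can be cleared for five years but not for one. We determine the worst-case cost of forbidding this, over all populations and finite grids of horizons. The benchmark is an oracle that screens each horizon separately at FDR level $\alpha$, and the fraction of patients flagged (the yield) must be attained with probability tending to one. Keeping the oracle's yield raises the FDR to $(1+o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$. Keeping the FDR at $\alpha$ divides the yield by $(1+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$, at horizons where the oracle's yield is at least $\varepsilon$. The lower bounds hold even for procedures that know the population. The matching randomized bands work at all horizons and levels of a finite grid at once. We also give a finite-sample version that competes with the screening rules of a black-box model. It assumes conditionally independent censoring and bounded censoring weights with a known error bound.

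## 1. Introduction

### 1.1 Background and Motivation

A fitted survival model assigns each patient a curve $\hat S(t\mid x)$, which can be used to identify patients likely to remain event-free up to time $t$. Sesia and Svetnik (2025a) calibrate this decision with *conformal survival bands* (CSB). At each horizon $t$, they compute conformal p-values from right-censored data and apply the Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995). The adjusted p-values define a lower band $\hat L(t;x)$. Flagging the patients with $\hat L(t;x)\ge 1-\alpha$ asymptotically controls the FDR at level $\alpha$.

The band is drawn like a survival curve, but its horizons are calibrated separately, and nothing makes it decrease. Since surviving five years implies surviving one, a band that increases yields contradictory advice.

For an ordinary confidence band this is easy to repair: replacing $\hat L(t)$ by $\max_{s\ge t}\hat L(s)$ preserves simultaneous coverage and can only tighten the band. An FDR guarantee is different, because it concerns an average. Patients well above the threshold compensate for patients below it, and those who benefit may change from one horizon to the next. If all of them stay flagged at earlier horizons, the same margin is spent repeatedly. This paper asks how well any band can do once it is required to decrease.

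### 1.2 Preview of Our Contributions

We compare monotone bands with the best rule for each horizon taken alone, which we call the oracle. The following table summarizes the worst-case trade-off.

| Requirement | Impossible (Theorem 3) | Achievable (Theorem 2) |
|---|---|---|
| The oracle's full yield; $\ell=\log(1/\alpha)\ge2$ | FDR below $\alpha(\ell-2\log\ell-2)$ | FDR $\alpha\ell$ |
| A fraction $1/M$ of the oracle's yield | FDR $\alpha+\alpha(1-\alpha)e^{-M}/(10M)$ | FDR $\alpha+(1-\alpha)e^{-M}$ |
| FDR $\alpha$; oracle yield at least $\varepsilon$; $\ell=\log(1/\varepsilon)$ large | Yield divided by only $\ell-\log\ell-2$ | Yield divided by $\ell+2\log\ell+2$ |

The lower bounds use one level $\alpha$ and allow the procedure to know the population. More data or a better model therefore cannot remove them.

The upper bounds hold for one band at all levels and horizons of an arbitrary finite grid, with no dependence on its size. This is the harder direction, since the flagged sets must be nested in two parameters and a commitment made at one level restricts the others. An exchange argument (Lemma 5) shows that the second parameter costs nothing to first order.

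We prove three further results.

- At FDR exactly $\alpha$, a convex Lipschitz yield guarantee $\psi(y)$ is attainable up to a constant factor if and only if $\int_0^1\psi(z)z^{-2}dz<\infty$.
- Monotone rules that treat each horizon separately lose a factor of order $1/\varepsilon$, rather than $\log(1/\varepsilon)$ (Proposition 1).
- The trade-off can be attained from censored data, up to estimation error, relative to any finite family of black-box screening rules (Theorem 4).

### 1.3 Related Work

The closest work is Sesia and Svetnik (2025a), which builds on the conformal selection method of Jin and Candès (2023). Sesia and Svetnik (2025b) add doubly robust and high-probability versions at a fixed horizon. Song et al. (2026) bound the false discovery proportion simultaneously over the thresholds of one score. Our oracle is the usual FDR oracle that ranks by posterior probability (Sun and Cai, 2007).

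Monotonicity of the band is an instance of *coherence* (Gabriel, 1969). Under familywise error control, coherence costs no power (Sonnemann and Finner, 1988). Similarly, monotonizing a confidence band does no harm (Chernozhukov et al., 2009). FDR procedures that respect logical structure include those of Ramdas et al. (2019) and Katsevich et al. (2023), which control the FDR of a single structured rejection set. Liu et al. (2025) construct conformal selections that are nested as candidates arrive. To our knowledge, the optimal cost of nesting selections across horizons has not been determined before.

Several of our tools have precedents. Nested solutions that compete with separate optima are studied in incremental maximization (Bernstein et al., 2017). Logarithmic ratios that come from spreading a budget over price scales appear in one-way trading (El-Yaniv et al., 2001) and online knapsack problems (Zhou et al., 2008). Lemma 5 uses a Monge-type condition in the spirit of Hoffman (1963). Theorem 4 combines inverse probability of censoring weighting (Robins and Rotnitzky, 1992) with a standard minimax and exponential-weights argument (Blackwell, 1956; Freund and Schapire, 1999; Lee et al., 2022).

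## 2. Methods

### 2.1 Problem Setup and Assumptions

A *population* is a distribution of covariates and event time $(X,T)$. Fix horizons $t_1<\dots<t_K$ and levels $0<p_1<\dots<p_J<1$. Write $\alpha_j=1-p_j$ and $S_k(x)=\mathbb P(T>t_k\mid X=x)$.

A *rule* $f:\mathcal X\to[0,1]$ flags a patient with covariates $x$ with probability $f(x)$. Its *yield* and its *event rate* at $t_k$ are
$$
y(f)=\mathbb E f(X),\qquad r_k(f)=\frac{\mathbb E[f(X)(1-S_k(X))]}{y(f)},
$$
with $0/0=0$.

Suppose $f$ is applied independently to $m$ i.i.d. test patients. A discovery is false if the flagged patient has $T\le t_k$. The FDR equals $r_k(f)$ times the probability that someone is flagged, so it is at most $r_k(f)$ for every $m$.

The *oracle yield* is
$$
y_k^*(\alpha)=\max\{y(f):r_k(f)\le\alpha\}.
$$
It is attained by thresholding $S_k$, with randomization at the threshold.

A family of rules $(f_{kj})$ is *monotone* if $f_{kj}(x)$ is nonincreasing in both $k$ and $j$, for every $x$. Give each patient an independent uniform variable $U$, and set
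$$
L(t_k;x)=\max\{p_j:U<f_{kj}(x)\},\qquad \max\emptyset=0 .
$$
This band is nonincreasing in time, and $L(t_k;x)\ge p_j$ has probability $f_{kj}(x)$. Constructing a monotone band thus amounts to constructing a monotone family.

If patients have the same ranking at all horizons, as in a proportional hazards model, the oracle rules can be chosen monotone. For the oracle, the difficulty comes from survival curves that cross.

### 2.2 Preliminaries: Calibrating Each Horizon Separately

Consider CSB without censoring, with the score $h(\mathbb P(T>t\mid X=x))\,\mathbb I[t'\le t]$, where $h:[0,1]\to(0,1)$ is strictly increasing. This is the clipped score of Jin and Candès (2023), built from a model that ranks patients correctly. It satisfies the monotonicity assumption of Sesia and Svetnik (2025a). We use it because the default score there selects everyone or no one in the limit (Sesia and Svetnik, 2025b).

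The p-value of a patient with covariates $x$ converges to $\mathbb P(T\le t_k,\,S_k(X)\ge S_k(x))$. As the calibration and test samples grow, BH therefore flags every superlevel set of $S_k$ with event rate below $\alpha$. When $S_k(X)$ is continuously distributed, its yield approaches $y_k^*(\alpha)$.

**Example.** Let $\alpha=0.2$ and $K\ge2$. A core group of mass $5/(K+5)$ survives all horizons. There are $K$ other groups, each of mass $1/(K+5)$. Group $k$ has survival probability $s_k$ at $t_1,\dots,t_k$ and zero afterwards, where $0.1\ge s_1>\dots>s_K>0$.

At $t_k$, the core and group $k$ together have event rate at most $1/6$. Every larger superlevel set has event rate at least $1.8/7>0.2$. In the limit, CSB flags exactly the core and group $k$, so group $K$ is cleared for the last horizon and for no earlier one. The running maximum of the band flags everyone at $t_1$. Its limiting FDR is at least $(1-s_1)K/(K+5)$, which can be arbitrarily close to one.

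One could instead make each horizon more conservative on its own. Call a family *horizon-wise* if $f_{kj}(x)$ depends on the population and on $x$ only through $S_k(x)$ and the distribution of $S_k(X)$. Such families pay a quadratic price. All proofs are in Appendix A.

**Proposition 1.** *There is a horizon-wise family that, for every population, is monotone and satisfies*
$$
r_k(f_{kj})\le\alpha_j,\qquad y(f_{kj})\ge\frac{y_k^*(\alpha_j)^2}{1+y_k^*(\alpha_j)} .
$$
*Conversely, for all $\alpha,\varepsilon\in(0,1)$ and $\zeta>0$, there is a population with two horizons and $y_2^*(\alpha)\ge\varepsilon$ on which every monotone horizon-wise family with event rates at most $\alpha$ has yield at most $\varepsilon^2+\zeta$ at $t_2$.*

### 2.3 Monotone Bands by Backward Filling

We now coordinate the horizons. At horizon $t_k$ and level $p_j$, the patients above the threshold supply a margin
$$
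B_{kj}=\mathbb E\,(S_k(X)-p_j)_+ .
$$
This margin can pay for a mass of at most $B_{kj}/c$ of patients who fall short of the threshold by $c$ or more. We impose a reduced version of this cap for every $c$, and flag as many patients as the caps permit.

Call $\psi:[0,\infty)\to[0,\infty)$ a *profile* if it is convex and 1-Lipschitz, with $\psi(0)=0$. Profiles are nondecreasing. Algorithm 1 is stated for a finite covariate space; the proof reduces the general case to this one.

> **Algorithm 1: Backward filling with profile $\psi$.**
>
> Set $f_{K+1,j}=0$ for all $j$. For $k=K,\dots,1$, choose $(f_{k1},\dots,f_{kJ})$ to maximize $\sum_j y(f_{kj})$ subject to:
>
> 1. $1\ge f_{k1}\ge\dots\ge f_{kJ}\ge0$;
> 2. $f_{kj}\ge f_{k+1,j}$ for all $j$;
> 3. for all $j$ and all $u\in[0,p_j)$,
> $$\mathbb E\big[f_{kj}(X)\,\mathbb I[S_k(X)\le u]\big]\le\psi\Big(\frac{B_{kj}}{p_j-u}\Big).$$

Each step is a finite linear program. For $M\ge1$, let $d(\alpha,M)$ be the unique positive solution of
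$$
d=(1-\alpha)\exp\{-M(1+d/\alpha)\}. \tag{1}
$$

**Theorem 2.** *Fix any population and any finite grids of horizons and levels.*

*(a) For every $M\ge1$, there is a monotone family such that, for all $k$ and $j$,*
$$
y(f_{kj})\ge y_k^*(\alpha_j)/M,\qquad r_k(f_{kj})\le\alpha_j+d(\alpha_j,M).
$$
*Here $d(\alpha,M)\le(1-\alpha)e^{-M}$, and $\alpha+d(\alpha,1)\le\alpha\log(1/\alpha)$ for $\alpha\le e^{-2}$.*

*(b) For every profile $\psi$ with $\int_0^\infty\min\{1,\psi(z)\}\,z^{-2}dz\le1$, there is a monotone family such that, for all $k$ and $j$,*
$$
y(f_{kj})\ge\psi(y_k^*(\alpha_j)),\qquad r_k(f_{kj})\le\alpha_j .
$$
*In particular, this holds for $\psi(z)=\big(z/M-1/(e^M-1)\big)_+$ with any $M\ge1$.*

For instance, at $\alpha=0.1$, part (a) keeps the full oracle yield with FDR at most $0.211$. It keeps a quarter of that yield with FDR at most $0.111$.

In part (b), put $\ell=\log(1/\varepsilon)$ and $M=\log(1+\ell^2/\varepsilon)$. Wherever the oracle yield is at least $\varepsilon$, the band keeps a fraction $1/M-1/\ell^2$ of it. For small $\varepsilon$, this is at least $1/(\ell+2\log\ell+2)$.

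### 2.4 Lower Bounds for Arbitrary Procedures

Our lower bounds cover procedures that, like BH, process the test set jointly and control the false discovery proportion only in expectation.

A *nested procedure* is a sequence, indexed by the test size $m$, of random sets
$$
[m]\supseteq R_1\supseteq\dots\supseteq R_K
$$
that are conditionally independent of the test event times given the test covariates. It may use any amount of independent calibration data, external randomization and full knowledge of the population. Any band that is nonincreasing in time defines a nested procedure at each level.

Fix $\alpha$, and let $\mathrm{FDR}_k$ be the FDR of $R_k$ at horizon $t_k$. The procedure *attains* $(\psi,\beta)$ if, for every $k$,
$$
\limsup_{m\to\infty}\mathrm{FDR}_k\le\beta,\qquad \frac{|R_k|}{m}\ge\psi(y_k^*(\alpha))-o_{\mathbb P}(1).
$$
The families in Theorem 2 attain their guarantees in this sense, by the law of large numbers.

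**Theorem 3.** *In each case below, there exist a finite grid of horizons and a population with finitely many covariate values for which the conclusion holds. No censoring is needed.*

*(a) Let $\alpha\in(0,1)$ and $M\ge1$. No nested procedure attains $\psi(y)=y/M$ with*
$$
\beta=\alpha+\frac{\alpha(1-\alpha)e^{-M}}{10M}.
$$

*(b) Let $\ell=\log(1/\alpha)\ge2$. If a nested procedure attains $\psi(y)=y$ with some $\beta\ge\alpha$, then*
$$
\beta\ge\alpha(\ell-2\log\ell-2).
$$

*(c) Let $\alpha\in(0,1)$ and $\ell=\log(1/\varepsilon)\ge5$. No nested procedure attains*
$$
\psi(y)=\frac{y\,\mathbb I[y\ge\varepsilon]}{\ell-\log\ell-2}\quad\text{with }\beta=\alpha .
$$

*(d) Let $\alpha\in(0,1)$, and let $\psi\ge0$ be nondecreasing with $\int_0^1\psi(z)z^{-2}dz=\infty$. No nested procedure attains $(\psi,\alpha)$.*

Part (d) and Theorem 2(b) give an integral test. For a profile $\psi$, some positive multiple of $\psi$ is attainable at FDR $\alpha$ on every population and finite grid if and only if $\int_0^1\psi(z)z^{-2}dz<\infty$. Indeed, when this integral is finite, $c\psi$ meets the condition of Theorem 2(b) for small $c$, by dominated convergence. Thus a yield of order $y^*/\log^{1+a}(e/y^*)$ can be guaranteed for every $a>0$, but not for $a=0$.

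### 2.5 Extension: Black-Box Models and Right-Censored Data

Algorithm 1 uses the true survival probabilities. We now replace them with a black-box model, which may be arbitrarily wrong, and a censored calibration sample. We make the following assumptions.

- **(A1)** We observe $2n$ i.i.d. copies of $(X,\tilde T,E)$, where $\tilde T=\min(T,C)$, $E=\mathbb I[T<C]$, and $T\perp C\mid X$.
- **(A2)** A finite nonempty collection $\mathcal A$ of subsets of $\mathcal X$ and a weight function $\hat w$ are fixed before calibration. For example, $\mathcal A$ may consist of the sets $\{x:\hat S(t_k\mid x)\ge u\}$, with $u$ on a grid.
- **(A3)** For known $\gamma\in(0,1]$ and $\Delta\ge0$, we have $0\le\hat w(t,x)\le1/\gamma$ for $t\le t_K$, and
$$
\mathbb E\big[\mathbb I[T\le t_K]\,|\hat w(T,X)S_C(T\mid X)-1|\big]\le\Delta,
$$
where $S_C(t\mid x)=\mathbb P(C>t\mid X=x)$.

If the censoring distribution is known and $S_C(t_K\mid x)\ge\gamma$, we can take $\hat w=1/S_C$ and $\Delta=0$.

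Let $(\psi,\beta_j)$ be either of the guarantees in Theorem 2. That is, either $\psi(z)=z/M$ and $\beta_j=\alpha_j+d(\alpha_j,M)$, or $\psi$ is as in part (b) and $\beta_j=\alpha_j$. Choose $\delta\in(0,1)$ and a minimum yield $\lambda>0$, and define
$$
Y_k=E\,\mathbb I[\tilde T\le t_k]\,\hat w(\tilde T,X),\qquad
\Lambda=\log\frac{8KJ|\mathcal A|}{\delta},\qquad
\eta=2\Delta+\frac4\gamma\sqrt{\frac\Lambda n}.
$$

Partition $\mathcal X$ into the cells generated by $\mathcal A$, and partition time at $t_1,\dots,t_K$. Below, rules are constant on cells, and $Q$ denotes a joint distribution of the cell and the time interval.

> **Algorithm 2: Monotone bands from censored data.**
>
> 1. On the first $n$ observations, compute the averages $\hat P(A)$ of $\mathbb I[X\in A]$ and $\hat P_k(A)$ of $\mathbb I[X\in A]Y_k$.
> 2. Let $\mathcal Q$ contain all $Q$ with $|Q(A)-\hat P(A)|\le\eta/2$ and $|Q(A,T\le t_k)-\hat P_k(A)|\le\eta/2$ for all $A\in\mathcal A$ and all $k$. If $\mathcal Q$ is empty, output the zero family.
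> 3. Let $\hat y_{kj}$ be the largest value of $\hat P(A)-\eta/2$ over the $A\in\mathcal A$ with $\hat P_k(A)+\eta/2\le\alpha_j(\hat P(A)-\eta/2)$. Set $\hat y_{kj}=0$ if there is no such $A$.
> 4. Let $h_i(f,Q)$, for $i=1,\dots,2KJ$, list the quantities
> $$\psi(\hat y_{kj})-\mathbb E_Qf_{kj}(X)\quad\text{and}\quad\mathbb E_Q\big[f_{kj}(X)(\mathbb I[T\le t_k]-\beta_j)\big].$$
> 5. Put $\theta=\gamma\sqrt{\Lambda/n}$. For $s=1,\dots,n$:
>    - form probability weights $\omega_{si}\propto\exp(\theta\sum_{s'<s}\hat h_{s'i})$;
>    - choose a monotone family $f^s$ minimizing $\max_{Q\in\mathcal Q}\sum_i\omega_{si}h_i(f,Q)$;
>    - evaluate $\psi(\hat y_{kj})-f^s_{kj}(X)$ and $f^s_{kj}(X)(Y_k-\beta_j)$ at observation $n+s$, and call these values $\hat h_{si}$.
> 6. Output $\hat f_{kj}=n^{-1}\sum_sf^s_{kj}$ if $\psi(\hat y_{kj})\ge\lambda+\eta$, and $\hat f_{kj}=0$ otherwise.

**Theorem 4.** *Under (A1)–(A3), the output of Algorithm 2 is monotone. With probability at least $1-\delta$, the following hold for all $k$ and $j$:*

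*(i) $r_k(\hat f_{kj})\le\beta_j+\eta/\lambda$.*

*(ii) $y(\hat f_{kj})\ge\psi(\mathbb P(X\in A))-2\eta$ for every $A\in\mathcal A$ such that*
$$
\mathbb P(X\in A,\,T\le t_k)\le\alpha_j\mathbb P(X\in A)-2\eta\quad\text{and}\quad\psi(\mathbb P(X\in A))\ge\lambda+2\eta .
$$

Consequently, the FDR at $(t_k,p_j)$ is at most $\beta_j+\eta/\lambda+\delta$ for every test size. Suppose $\Delta=0$, $\gamma$ is fixed, and $K$, $J$, $|\mathcal A|$ and $1/\delta$ are polynomial in $n$. Then $\eta=O(\sqrt{\log n/n})$. Up to errors that vanish for fixed $\lambda$, the band pays only the price in Theorem 2, relative to the model's own horizon-by-horizon rules.

## 3. Discussion

The FDR guarantee and the power of conformal survival bands cannot both be retained, in general, by a band that decreases in time. The worst-case loss is logarithmic, and we have identified its leading constant both at full yield and at exact FDR. Reaching it requires coordinating the horizons.

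The loss concerns patients whose own survival probability is below the threshold. An analyst who knows $S_k$ and flags only patients with $S_k(x)\ge1-\alpha$ obtains a monotone band. That band gives up the additional yield that FDR control allows, which is almost all of the yield in the populations used for Theorem 3(c).

Our results have several limitations. The lower bounds concern yields attained with probability tending to one. Expected yield is a different criterion: flagging everyone with probability $\alpha$ already has FDR at most $\alpha$ and expected yield $\alpha$. The upper and lower bounds also differ in lower-order terms, and the exact trade-off for fixed $\alpha$ and $M$ remains open. Finally, our bands are randomized, and we make no claim about the running time of Algorithm 2, whose number of cells can be very large.

## References

- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B*.
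- Bernstein, A., Disser, Y. and Groß, M. (2017). General bounds for incremental maximization. *ICALP*.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*.
- El-Yaniv, R., Fiat, A., Karp, R. and Turpin, G. (2001). Optimal search and one-way trading online algorithms. *Algorithmica*.
- Freund, Y. and Schapire, R. (1999). Adaptive game playing using multiplicative weights. *Games Econ. Behav.*
- Gabriel, K. R. (1969). Simultaneous test procedures: some theory of multiple comparisons. *Ann. Math. Statist.*
- Hoffman, A. J. (1963). On simple linear programming problems. *Proc. Sympos. Pure Math.*
- Jin, Y. and Candès, E. (2023). Selection by prediction with conformal p-values. *JMLR*.
- Katsevich, E., Sabatti, C. and Bogomolov, M. (2023). Filtering the rejection set while preserving false discovery rate control. *JASA*.
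- Lee, D., Noarov, G., Pai, M. and Roth, A. (2022). Online minimax multiobjective optimization. *NeurIPS*.
- Liu, K., Xi, H., Vong, C.-M. and Wei, H. (2025). Online conformal selection with accept-to-reject changes. arXiv:2508.13838.
- Ramdas, A., Chen, J., Wainwright, M. and Jordan, M. (2019). A sequential algorithm for false discovery rate control on directed acyclic graphs. *Biometrika*.
- Robins, J. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*.
- Sesia, M. and Svetnik, V. (2025a). Conformal survival bands for risk screening under right-censoring. arXiv:2505.04568.
- Sesia, M. and Svetnik, V. (2025b). Distribution-free selection of low-risk oncology patients for survival beyond a time horizon. arXiv:2512.18118.
- Song, Z., Jin, Y. and Candès, E. (2026). Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.
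- Sonnemann, E. and Finner, H. (1988). Vollständigkeitssätze für multiple Testprobleme. In *Multiple Hypothesenprüfung*.
- Sun, W. and Cai, T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *JASA*.
- Zhou, Y., Chakrabarty, D. and Lukose, R. (2008). Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*.

## Appendix A. Mathematical Proofs

We omit the argument $X$ inside expectations. With $p=1-\alpha$, the condition $r_k(f)\le\alpha$ is equivalent to $\mathbb E[f(p-S_k)]\le0$.

### A.1 Proof of Proposition 1

**Upper bound.** Set $f_{kj}=1$ on $\{S_k\ge p_j\}$, and $f_{kj}=\min\{1,B_{kj}/(p_j-S_k)\}$ elsewhere. This family is horizon-wise. It is monotone because $S_k-p_j$ and $B_{kj}$ are nonincreasing in $k$ and $j$.

Drop the indices and write $c=(p-S)_+$. Then $\mathbb E[f(p-S)]=\mathbb E[fc]-B\le0$, which bounds the event rate.

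If $B=0$, the oracle yield is $\mathbb P(S=p)$, and $f$ attains it. Otherwise, let $a$ be an oracle rule, with yield $y^*>0$. It satisfies $\mathbb E[ac]\le B$. Since $f\ge B/(B+c)$, which is convex in $c$, Jensen's inequality gives
$$
y(f)\ge\mathbb E\Big[\frac{aB}{B+c}\Big]\ge\frac{y^*B}{B+B/y^*}=\frac{(y^*)^2}{1+y^*}.
$$

**Lower bound.** Take $g>0$ small, and put $c=g\alpha/\varepsilon<p$. The population has three groups:

- a core of mass $g$, with $S_1=S_2=1$;
- a second group of mass $\varepsilon$, with $S_1=S_2=p-c$;
- the remaining patients, with $S_1=p-c$ and $S_2=0$.

The first two groups together have event rate $\alpha$ at $t_2$, so $y_2^*(\alpha)\ge\varepsilon$.

At $t_1$, a horizon-wise rule flags all non-core patients with a common probability $\pi$. The event-rate constraint gives $\pi(1-g)c\le g\alpha$, that is, $\pi\le\varepsilon/(1-g)$. By monotonicity, the mass flagged at $t_2$ from the second group is at most $\varepsilon^2/(1-g)$. The constraint at $t_2$ limits the mass flagged from the third group to $g\alpha/p$. The yield at $t_2$ is therefore at most $\varepsilon^2/(1-g)+g/p$, which tends to $\varepsilon^2$ as $g\to0$. ∎

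### A.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We analyze Algorithm 1 for a general profile $\psi$, and then specialize.

**Step 1: Reduction to finitely many covariate values.** For each $(k,j)$, choose an oracle rule taking at most three values. Together these rules generate a finite partition of $\mathcal X$. Replace $X$ by its cell, and $S_k$ by its conditional mean given the cell.

The new $S_k$ is still nonincreasing in $k$. Rules that are constant on cells keep their yields and event rates, so the oracle yields are unchanged. We may therefore assume that $X$ takes finitely many values, each with positive probability. On null cells we set all rules to zero.

**Step 2: The algorithm is feasible.** Write $\varphi_{kj}(u)=\psi(B_{kj}/(p_j-u))$. Since $S_k\ge S_{k+1}$, we have $B_{kj}\ge B_{k+1,j}$ and $\{S_k\le u\}\subseteq\{S_{k+1}\le u\}$. Hence, for $k<K$,
$$
\mathbb E\big[f_{k+1,j}\mathbb I[S_k\le u]\big]\le\mathbb E\big[f_{k+1,j}\mathbb I[S_{k+1}\le u]\big]\le\varphi_{k+1,j}(u)\le\varphi_{kj}(u).
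$$
So $f_{k+1,\cdot}$ is feasible at step $k$. At step $K$, the zero family is feasible. The output is monotone by construction.

**Step 3: The yield bound.** Fix $k$, and write $z_j(u)=B_{kj}/(p_j-u)$. For $i<j$, we have $B_{ki}\ge B_{kj}$ and $p_i<p_j$. Thus $z_i\ge z_j$ and $z_i'\ge z_j'\ge0$ on $[0,p_i)$.

A convex nondecreasing function increases at least as much over an interval that is longer and starts further to the right. Therefore $\varphi_{ki}-\varphi_{kj}$ is nonnegative and nondecreasing on $[0,p_i)$, and Lemma 5 applies.

Fix $j$ and drop the indices. By Lemma 5, either $f\equiv1$, or there is $u<p$ such that $f=1$ on $\{S>u\}$ and the cap at $u$ holds with equality. In the first case, $y(f)=1\ge\psi(y^*)$. In the second case,
$$
y(f)=w+\psi(z),\qquad w=\mathbb P(S>u),\qquad z=\frac B{p-u}.
$$
Any rule $a$ with event rate at most $\alpha$ satisfies
$$
0\le\mathbb E[a(S-p)]\le B-(p-u)\,\mathbb E\big[a\,\mathbb I[S\le u]\big].
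$$
Hence $y^*\le w+z$. Since $\psi$ is 1-Lipschitz and nondecreasing,
$$
y(f)=w+\psi(z)\ge\psi(w+z)\ge\psi(y^*).
$$
In both cases, $f=1$ on $\{S\ge p\}$.

**Step 4: The event rate.** For $d\in[0,p)$, the caps give
$$
\mathbb E[f(p-d-S)_+]=\int_d^p\mathbb E\big[f\,\mathbb I[S\le p-c]\big]dc\le\int_d^p\min\{1,\psi(B/c)\}\,dc .
$$
Also, $f=1$ on $\{S\ge p\}$ and $B\le\alpha\,\mathbb P(S\ge p)$. These imply
$$
\mathbb E[f(S-p+d)_+]\ge B+d\,\mathbb P(S\ge p)\ge B(1+d/\alpha).
$$
Subtracting,
$$
\mathbb E[f(1-S-\alpha-d)]\le\int_d^p\min\{1,\psi(B/c)\}\,dc-B(1+d/\alpha). \tag{2}
$$
The event rate is at most $\alpha+d$ whenever the right side of (2) is nonpositive.

**Conclusion.** For (a), take $\psi(z)=z/M$ and $d=d(\alpha,M)$. The right side of (2) is at most
$$
B\{M^{-1}\log(p/d)-1-d/\alpha\},
$$
which is zero by (1).

The bound $d\le pe^{-M}$ is immediate from (1). Now let $M=1$ and $\ell=\log(1/\alpha)\ge2$. The right side of (1) is decreasing in $d$, and at $d_0=\alpha(\ell-1)$ it equals $p\alpha\le d_0$. So $d(\alpha,1)\le d_0$.

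For (b), take $d=0$. If $B=0$, the right side of (2) vanishes. Otherwise, the substitution $z=B/c$ bounds it by
$$
B\Big(\int_0^\infty\min\{1,\psi(z)\}z^{-2}dz-1\Big)\le0 .
$$
Finally, the stated profile is $\psi(z)=(z-z_0)_+/M$ with $z_0=M/(e^M-1)$. Integration by parts shows that its integral equals $M^{-1}\int_{z_0}^{z_0+M}dz/z=1$. ∎

**Proof of Theorem 3.** All four parts use the following populations. Let $p=1-\alpha$. Choose $g>0$ and $0<c_1<\dots<c_K<p$. Put $q_k=g\alpha/c_k$, and suppose that $g+\sum_kq_k\le1$. The covariate records membership in one of these groups:

- a *core* of mass $g$, with $S_l=1$ for all $l$;
- *group $k$*, for $k\in[K]$, of mass $q_k$, with $S_l=p-c_k$ for $l\le k$ and $S_l=0$ for $l>k$;
- the remainder, with $S_l=0$ for all $l$.

At $t_k$, the core and group $k$ together have event rate exactly $\alpha$. Hence
$$
y_k^*(\alpha)\ge g+q_k .
$$
Lemma 6 shows that a nested procedure with yields at least $v_k>0$ and FDR at most $\beta$ must satisfy
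$$
(\beta-\alpha)\Big(v_1+\frac\Gamma p\Big)\ge c_1v_1-\big[(\alpha+c_K)g-\Gamma\big]_+-\frac{\alpha gc_K}p, \tag{3}
$$
where $\Gamma=\sum_{k=2}^K(c_k-c_{k-1})v_k$.

In parts (a) and (b), we fix $c_1$ and $c_K$, and space the $c_k$ geometrically. Then
$$
\rho=\sum_{k=2}^K(1-c_{k-1}/c_k)
$$
is at most $\log(c_K/c_1)$ and converges to it as $K\to\infty$. After choosing $K$, we take $g$ small enough for the masses to fit.

**Part (a).** Take $c_K=\alpha p/(4M)$ and $c_1=c_Ke^{-M-1/2}$. Choose $K$ so that $M+1/4\le\rho\le M+1/2$.

With $v_k=q_k/M$, we have $c_1v_1=g\alpha/M$ and $\Gamma=g\alpha\rho/M\ge(\alpha+c_K)g$. Dividing (3) by $g\alpha/M$ gives
$$
(\beta-\alpha)\Big(\frac1{c_1}+\frac\rho p\Big)\ge1-\frac\alpha4\ge\frac34 .
$$
Moreover,
$$
\frac{c_1\rho}p\le\frac{M+1/2}{4M}e^{-M-1/2}\le\frac38e^{-3/2}<0.084 .
$$
Therefore $\beta-\alpha\ge0.69\,c_1>\alpha pe^{-M}/(10M)$.

**Part (b).** Take $c_1=\alpha\ell$ and $c_K=p/\ell$. Then $c_1<c_K$ because $\ell\ge2$, and
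$$
\log(c_K/c_1)=\ell-2\log\ell+\log p,\qquad \log p>-1/4 .
$$
We can thus choose $K$ so that $\ell-2\log\ell-1/2\le\rho\le\ell$.

With $v_k=g+q_k$, we have $c_1v_1=g(c_1+\alpha)$ and $\Gamma=g(c_K-c_1+\alpha\rho)$. Since $\alpha\rho\le c_1$, it follows that $\Gamma\le gc_K$, and that the positive part in (3) equals $g(\alpha+c_1-\alpha\rho)$. As $\beta\ge\alpha$, inequality (3) implies
$$
(\beta-\alpha)(1+2/\ell)\ge\alpha(\rho-1/\ell).
$$
For $x\le\ell$, we have $x/(1+2/\ell)\ge x-2$. Hence
$$
\beta\ge\alpha(\rho-1-1/\ell)\ge\alpha(\ell-2\log\ell-2).
$$

**Parts (c) and (d).** Now fix $q_1>\dots>q_K>0$ with $\sum_kq_k<1$ and $\psi(q_K)>0$. Set $c_k=g\alpha/q_k$ and $v_k=\psi(q_k)$. Then $\Gamma=g\alpha\Theta$, where
$$
\Theta=\sum_{k=2}^K\Big(\frac1{q_k}-\frac1{q_{k-1}}\Big)\psi(q_k)
$$
does not depend on $g$.

Suppose $\Theta>1$. Since $c_K\to0$ as $g\to0$, the population is well defined for small $g$, and the positive part in (3) vanishes. With $\beta=\alpha$, inequality (3) then reads $0\ge g\alpha(v_1/q_1-c_K/p)$. This is false for small $g$. It therefore suffices to find masses with $\Theta>1$.

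For (c), take $K=\lfloor\ell(\ell-\log\ell)\rfloor$ and $q_k=\varepsilon e^{(K-k)/\ell}$. Then $q_k\ge\varepsilon$ and $\sum_kq_k<\varepsilon\ell e^{K/\ell}\le1$. Also,
$$
\begin{aligned}
(\ell-\log\ell-2)\,\Theta&=(K-1)(1-e^{-1/\ell})\\
&\ge\Big(\ell-\log\ell-\frac2\ell\Big)\Big(1-\frac1{2\ell}\Big)>\ell-\log\ell-2 .
\end{aligned}
$$

For (d), divergence of the integral forces $\psi>0$ on $(0,1]$. Take $q_k=2^{-k}$. Then
$$
\Theta=\sum_{k=2}^K2^{k-1}\psi(2^{-k})\ge\frac12\int_{2^{-K-1}}^{1/4}\frac{\psi(z)}{z^2}\,dz,
$$
which exceeds one for large $K$. ∎

### A.3 Proof of Theorem 4

Since $Y_k$ is nondecreasing in $k$, the number $\hat y_{kj}$ is nonincreasing in $k$ and $j$. An average of monotone families is monotone, and the truncation in line 6 preserves this property.

If $\eta\ge1$, the output is zero and the claims are trivial. Assume $\eta<1$, so that $\theta/\gamma\le1$. Let $P$ denote the true distribution of the cell and the time interval.

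**Step 1: The confidence set.** By (A1), $\mathbb E[Y_k\mid X,T]=\mathbb I[T\le t_k]\,\hat w(T,X)S_C(T\mid X)$. By (A3), every rule $f$ therefore satisfies
$$
\big|\mathbb E[fY_k]-\mathbb E[f\,\mathbb I[T\le t_k]]\big|\le\Delta. \tag{4}
$$
Line 1 computes at most $2K|\mathcal A|$ averages of variables in $[0,1/\gamma]$. By Hoeffding's inequality, all of them are within $\gamma^{-1}\sqrt{\Lambda/(2n)}$ of their means, except with probability $4K|\mathcal A|e^{-\Lambda}\le\delta/2$. In that case, (4) gives $P\in\mathcal Q$. We condition on a first half of the data for which $P\in\mathcal Q$.

**Step 2: Each round has nonpositive value.** Let $Q\in\mathcal Q$. A set $A$ that attains $\hat y_{kj}>0$ satisfies $Q(A)\ge\hat y_{kj}$ and $Q(A,T\le t_k)\le\alpha_jQ(A)$. So the oracle yield under $Q$ is at least $\hat y_{kj}$. Theorem 2, applied to $Q$, gives a monotone family with $h_i(f,Q)\le0$ for every $i$.

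Both $\mathcal Q$ and the set of monotone families are compact polytopes, and $\sum_i\omega_{si}h_i(f,Q)$ is affine in each argument. By the minimax theorem,
$$
\min_f\max_{Q\in\mathcal Q}\sum_i\omega_{si}h_i(f,Q)=\max_{Q\in\mathcal Q}\min_f\sum_i\omega_{si}h_i(f,Q)\le0 .
$$
In particular, $\sum_i\omega_{si}h_i(f^s,P)\le0$ in every round.

**Step 3: Averaging over rounds.** We have $|\hat h_{si}|\le1/\gamma$. By (4), the conditional mean of $\hat h_{si}$ given the past is within $\Delta$ of $h_i(f^s,P)$.

Let $Z_s=\sum_i\exp(\theta\sum_{s'\le s}\hat h_{s'i})$, so that $Z_0=2KJ$. Using Step 2 and $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb E[Z_s\mid\text{past}]\le Z_{s-1}\exp(\theta\Delta+\theta^2/\gamma^2).
$$
By Markov's inequality, with probability at least $1-\delta/4$,
$$
\max_i\frac1n\sum_s\hat h_{si}\le\Delta+\frac{2\Lambda}{n\theta}=\Delta+\frac2\gamma\sqrt{\frac\Lambda n}.
$$

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/4$, each of these $2KJ$ averages is at least the average of its conditional means minus $\gamma^{-1}\sqrt{2\Lambda/n}$. On both events, the family $\bar f=n^{-1}\sum_sf^s$ satisfies
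$$
h_i(\bar f,P)\le2\Delta+\frac{2+\sqrt2}\gamma\sqrt{\frac\Lambda n}\le\eta\qquad\text{for all }i. \tag{5}
$$

**Conclusion.** If the pair $(k,j)$ is retained in line 6, then (5) gives
$$
y(\hat f_{kj})\ge\psi(\hat y_{kj})-\eta\ge\lambda,\qquad r_k(\hat f_{kj})\le\beta_j+\eta/\lambda .
$$
Otherwise its event rate is zero. This proves (i).

Let $A$ be as in (ii). Since $P\in\mathcal Q$,
$$
\hat P_k(A)+\eta/2\le P(A,T\le t_k)+\eta\le\alpha_j(P(A)-\eta)\le\alpha_j(\hat P(A)-\eta/2).
$$
So $A$ is eligible in line 3, and $\hat y_{kj}\ge P(A)-\eta$. It follows that $\psi(\hat y_{kj})\ge\psi(P(A))-\eta\ge\lambda+\eta$. The pair is therefore retained, and its yield is at least $\psi(P(A))-2\eta$. ∎

### A.4 Auxiliary Results

#### A.4.1 Filling All Levels at Once

The first lemma shows that a patient who cannot be flagged because of a cap at a lower level is also blocked by a cap at the level in question.

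**Lemma 5.** *Let $X$ take finitely many values, each with positive probability, and let $S(X)\in[0,1]$. Let $\varphi_j:[0,p_j)\to[0,\infty)$ be nondecreasing. For $i<j$, suppose that $\varphi_i-\varphi_j$ is nonnegative and nondecreasing on $[0,p_i)$.*

*Call $f=(f_1,\dots,f_J)$ admissible if $1\ge f_1\ge\dots\ge f_J\ge0$ and*
$$
N_j(u):=\mathbb E\big[f_j\,\mathbb I[S\le u]\big]\le\varphi_j(u)\qquad\text{for all }j\text{ and }u\in[0,p_j).
$$
*Let $f$ maximize $\sum_j\mathbb Ef_j$ among the admissible vectors that dominate a given admissible vector. Then, for each $j$, either $f_j\equiv1$, or there is $u\in[0,p_j)$ such that $N_j(u)=\varphi_j(u)$ and $f_j=1$ on $\{S>u\}$.*

**Proof.** Let $V$ be the finite set of values of $S$. Each $N_j$ is a right-continuous step function with jumps in $V$, and $\varphi_j$ is nonnegative and nondecreasing. So the constraints with $u\in V$ imply all the others, and a maximizer exists.

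Fix $j$. Let $u_0$ be the largest $u\in V\cap[0,p_j)$ with $N_j(u)=\varphi_j(u)$. If there is none, put $u_0=-1$, with the convention $N_i(-1)=\varphi_i(-1)=0$ for all $i$. It suffices to show that the set
$$
\mathcal Z=\{x:S(x)>u_0,\ f_j(x)<1\}
$$
is empty.

Suppose it is not. For $x\in\mathcal Z$, let $i(x)\le j$ be the smallest index with $f_{i(x)}(x)=f_j(x)$. Choose $x\in\mathcal Z$ with the largest $i(x)$, and call this index $i$.

A small increase of $f_i(x)$ alone preserves the ordering $1\ge f_1\ge\dots\ge f_J$. By maximality, it must violate a cap at level $i$. Hence there is $u\in V$ with
$$
u_0<S(x)\le u<p_i,\qquad N_i(u)=\varphi_i(u).
$$

Every $x'$ with $S(x')>u_0$ satisfies $f_i(x')=f_j(x')$. Indeed, either $f_j(x')=1$, or $x'\in\mathcal Z$ and $i(x')\le i\le j$. Therefore
$$
\begin{aligned}
N_j(u)-N_j(u_0)&=N_i(u)-N_i(u_0)\\
&\ge\varphi_i(u)-\varphi_i(u_0)\\
&\ge\varphi_j(u)-\varphi_j(u_0).
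\end{aligned}
$$
The last inequality uses the monotonicity of $\varphi_i-\varphi_j$ if $u_0\ge0$, and its nonnegativity if $u_0=-1$.

Since $N_j(u_0)=\varphi_j(u_0)$, the cap at $(u,j)$ holds with equality. This contradicts the choice of $u_0$. ∎

#### A.4.2 A Constraint on All Nested Procedures

**Lemma 6.** *Consider the population in the proof of Theorem 3. Suppose that, for every $k$, a nested procedure satisfies $\limsup_m\mathrm{FDR}_k\le\beta$ and $|R_k|/m\ge v_k-o_{\mathbb P}(1)$, where $v_k>0$. Then (3) holds.*

**Proof.**

**Step 1: Passing to the limit.** Let $\xi_k^{(m)}(x)$ be the fraction of test patients who have covariate value $x$ and belong to $R_k$. Define
$$
y_k(\xi)=\sum_x\xi_k(x),\qquad F_k(\xi)=\frac{\sum_x\xi_k(x)(1-S_k(x))}{y_k(\xi)} .
$$
The selections are conditionally independent of the test event times, so $\mathrm{FDR}_k=\mathbb EF_k(\xi^{(m)})$.

The vectors $\xi^{(m)}$ lie in a compact set. Along a subsequence, they converge in distribution to some $\xi$. Almost surely, this limit satisfies $\xi_1\ge\dots\ge\xi_K\ge0$, $y_k\ge v_k$ and $\xi_1(\text{core})\le g$. The function $F_k$ is bounded, and it is continuous where $y_k>0$. Hence $\mathbb EF_k\le\beta$. From now on, all quantities are evaluated at $\xi$.

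**Step 2: Commitments made at later horizons.** Let $D_k$ be the mass flagged at $t_k$ among patients with $S_k=0$. Only the core contributes negatively to $\sum_x\xi_k(x)(p-S_k(x))$, so
$$
F_k-\alpha\ge\frac{pD_k-\alpha g}{y_k}\ge p\,\frac{D_k}{y_k}-\frac{\alpha g}{v_k}.
$$
Taking expectations,
$$
v_k\,\mathbb E[D_k/y_k]\le\frac{(\beta-\alpha)v_k+\alpha g}p. \tag{6}
$$

Let $H_k$ be the mass flagged at $t_1$ from groups $k,\dots,K$. Every non-core patient flagged at $t_k$ with $S_k>0$ belongs to one of these groups, and is also flagged at $t_1$. Hence
$$
H_k\ge y_k-D_k-g\ge v_k(1-D_k/y_k)-g. \tag{7}
$$

**Step 3: Their cost at the first horizon.** At $t_1$, the shortfall $p-S_1$ equals $-\alpha$ in the core and is at least $c_1$ elsewhere. In group $l$, it equals $c_1+\sum_{k=2}^l(c_k-c_{k-1})$. Therefore
$$
y_1(F_1-\alpha)\ge c_1y_1-(\alpha+c_1)g+\sum_{k=2}^K(c_k-c_{k-1})H_k .
$$
Substituting (7) gives $y_1(F_1-\alpha)\ge c_1y_1-W$, where
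$$
W=\big[(\alpha+c_K)g-\Gamma\big]_++\sum_{k=2}^K(c_k-c_{k-1})\,v_k\frac{D_k}{y_k}\ \ge\ 0 .
$$
Since $y_1\ge v_1$, it follows that $F_1-\alpha\ge c_1-W/v_1$. By (6),
$$
\mathbb EW\le\big[(\alpha+c_K)g-\Gamma\big]_++\frac{(\beta-\alpha)\Gamma+\alpha gc_K}p .
$$
Combining this with $\beta-\alpha\ge\mathbb EF_1-\alpha\ge c_1-\mathbb EW/v_1$ and rearranging gives (3). ∎
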